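# Bayesian Optimization with Gradients Is Asymptotically Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative-enabled knowledge gradient (d-KG) uses noisy function values and derivatives to search for a global minimum. It is known to be consistent, but consistency does not say whether it uses its evaluations well. We show that d-KG is asymptotically efficient on a box, for every fixed batch size and for a class of priors that includes the squared exponential and Matérn-5/2. After $N$ evaluations, $N$ times its regret converges in law to an explicit Gaussian quadratic form. Its almost sure rate is $(\log\log N)/N$, with an exact constant. A lower bound over all policies matches the mean of the limit law, and shows that no derivative-free policy attains order $1/N$. The results cover both full gradients and the variant that keeps one directional derivative.

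## 1 Introduction

Bayesian optimization chooses where to evaluate an expensive function by consulting a Gaussian process (GP) posterior. The knowledge gradient [1] picks the evaluation that most improves, in expectation, the solution that would be reported immediately afterwards. Wu, Poloczek, Wilson and Frazier [2] extended this rule to batches of noisy derivative observations. Their main theorem states that on a finite domain the regret of the resulting algorithm, d-KG, tends to zero almost surely.

Local methods have much sharper guarantees. On a smooth, strongly convex objective, averaged stochastic gradient descent has regret of order $1/N$ with the best possible constant [3, 4]. One might expect d-KG to lose something in comparison, since it also searches globally and plans only one step ahead.

We prove that it loses nothing to first order. On a continuous domain, we show that:

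1. the recommendation of d-KG satisfies a central limit theorem and a law of the iterated logarithm around the global minimizer;
2. no policy, however far it looks ahead, has a smaller asymptotic risk;
3. the same holds when d-KG keeps a single directional derivative, with a different explicit constant.

The algorithm is unchanged, and the minimizer may lie on the boundary.

Sect. 2 reviews earlier work. Sect. 3 gives the model and the results, and Sect. 4 evaluates the constants in an example. Proofs are in the supplementary material.

## 2 Related Work

Bect, Bachoc and Ginsbourger [5] prove consistency of the derivative-free knowledge gradient on compact domains. We borrow their observation that the acquisition values are the expected decrements of a supermartingale. Consistency is also known for integrated objectives [6] and Monte Carlo implementations [7]. These results give no rate. Li and Gao [8] obtain finite-time bounds for finitely many independent alternatives. Takeno [9] bounds the expected regret of a different, regularized lookahead rule.

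Shekhar and Javidi [10] show that noisy gradients permit polylogarithmic cumulative regret under a GP prior. They use a purpose-built two-phase algorithm. We study the regret of the final recommendation, for d-KG itself, and obtain exact constants.

Our full-gradient limit covariance is that of Ruppert [3] and Polyak and Juditsky [4]. Duchi and Ruan [11] treat its constrained version. Our directional constant is the value of an A-optimal design problem, and Lemma 4 adapts the classical argument for greedy designs [12, 13].

Myopic Bayesian designs are known to be asymptotically optimal for information criteria in parametric models [14] and for posterior variance objectives [15]. In our problem the parameter is a function, the criterion is nonconvex, and the point at which the gradient matters moves with the data. Lemma 6 is the main new step in handling this.

## 3 Efficiency of the Knowledge Gradient with Derivatives

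Sect. 3.1 describes the observations, Sect. 3.2 recalls the algorithm, and Sect. 3.3 states the results.

### 3.1 Derivative Information

Let $\mathbb A\subset\mathbb R^d$ be a compact box with nonempty interior. The objective $f$ is drawn from a GP with known mean and kernel $K$. We assume:

- **(A1)** Almost surely $f\in C^{2,\alpha}(\mathbb A)$, for some fixed $\alpha\in(0,1]$.
- **(A2)** The reproducing kernel Hilbert space $\mathcal H$ of $K$ is dense in $C^1(\mathbb A)$.
- **(A3)** The observations $y(z)$ and $\nabla y(z)$ are $f(z)$ and $\nabla f(z)$ plus independent centered Gaussian errors. The error variances are known, positive and continuous in $z$.

We write $\Lambda(z)$ for the diagonal covariance matrix of the gradient error.

Suppose the mean is smooth and $K$ is stationary, with a continuous positive spectral density that has a finite moment of order greater than four. Then (A1) follows from Kolmogorov's criterion. (A2) holds because $\mathcal H$ contains the restriction of every function with a smooth, compactly supported Fourier transform. This covers squared exponential kernels, spectral mixture kernels, and Matérn kernels with $\nu>2$.

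Each iteration selects a batch $z^{(1:q)}\in\mathbb A^q$. In the **full model** we observe $y$ and $\nabla y$ at each point. In the **directional model** [2, Algorithm 1] we also select one unit vector $\theta$, and observe $y$ and $\theta^T\nabla y$ at each point.

Throughout, $n$ counts iterations, so $N=qn$. Let $\mathcal F_n$ be the history, and let $\mathbb E_n,\mathbb P_n$ denote conditioning on it. The posterior mean and kernel are $\mu_n$ and $K_n$. The posterior covariance of $\nabla f(x)$ is $\Gamma_n(x)$.

### 3.2 The d-KG Acquisition Function

An action $a$ is a batch, together with a direction in the directional model. Its value is

$$\text{d-KG}_n(a)=\min_{\mathbb A}\mu_n-\mathbb E_n\Big[\min_{\mathbb A}\mu_{n+1}\,\Big|\,a\Big].$$

The algorithm maximizes this value and recommends $x_n\in\arg\min\mu_n$, with ties broken measurably. We allow inexact maximization: the value $g_n$ of the chosen action need only satisfy $g_n\ge(1-\eta_n)\sup_a\text{d-KG}_n(a)$, for constants $\eta_n\in[0,1/2]$ tending to zero. The regret of a point is $R(x)=f(x)-\min f$.

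### 3.3 Theoretical Analysis

We first bound how quickly any design can learn a gradient. For a positive semidefinite matrix $P$, put

$$c_x(P)=\begin{cases}\operatorname{tr}(\Lambda(x)P)&\text{(full model)},\\[2pt] \big(\operatorname{tr}\big[(\Lambda(x)^{1/2}P\Lambda(x)^{1/2})^{1/2}\big]\big)^2&\text{(directional model)}.\end{cases}$$

**Proposition 1.** *Fix any sequence of actions, any nonzero $P\succeq0$, points $x_n'\to x$ in $\mathbb A$, and a neighborhood $U$ of $x$. Some evaluations may return function values only. Let $\pi_n$ be the fraction of the first $qn$ evaluations that lie in $U$ and return derivatives. Along any subsequence on which $\pi_n\to\pi$,*

$$\liminf\ qn\operatorname{tr}\big(P\,\Gamma_n(x_n')\big)\ \ge\ c_x(P)/\pi ,$$

*where the right side is $\infty$ if $\pi=0$. This remains true if $o(n)$ further evaluations are added.*

The *free set* of a point consists of the coordinates in which it is not at an endpoint of the box. By Lemma 1 below, $f$ almost surely has a unique minimizer $x^*$, and the Hessian block $H=\nabla_I^2f(x^*)$ on its free set $I$ is positive definite. Define

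$$\Lambda=\Lambda(x^*)_{II},\qquad Q=H^{-1/2}\Lambda H^{-1/2},\qquad V=\begin{cases}Q&\text{(full model)},\\ \operatorname{tr}(Q^{1/2})\,Q^{1/2}&\text{(directional model)}.\end{cases}$$

Put $c=\operatorname{tr}V$, with $c=0$ if $I=\emptyset$. These quantities are functions of $f$. The next result turns Proposition 1 into a bound on regret.

**Proposition 2.** *For every policy, every sequence of recommendations $\hat x_n$ based on its observations, and every event $E\in\sigma(f)$,*

$$\lim_{b\to\infty}\liminf_{n\to\infty}\ \mathbb E\big[1_E\min\{qnR(\hat x_n),b\}\big]\ \ge\ \tfrac12\,\mathbb E[1_E\,c].\tag{3.1}$$

*If the policy observes no derivatives, then $nR(\hat x_n)\to\infty$ in probability on $\{I\ne\emptyset\}$.*

We call the left side of (3.1) the asymptotic risk. Our main theorem shows that d-KG attains the bound, on all events $E$ at once. Write $\Sigma_n=\Gamma_n(x_n)_{II}$.

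**Theorem 1.** *Run d-KG in either model, under (A1)–(A3). Almost surely, for all large $n$, the point $x_n$ has free set $I$ and agrees with $x^*$ outside $I$. In particular, $x_n=x^*$ eventually if $I=\emptyset$. On $\{I\ne\emptyset\}$ the following hold.*

*(i) Almost surely, $qn\,H^{-1/2}\Sigma_nH^{-1/2}\to V$, and the fraction of evaluations in each neighborhood of $x^*$ tends to one.*

*(ii) Jointly with any random variable determined by $f$,*

$$\sqrt{qn}\,H^{1/2}(x_n-x^*)_I\Rightarrow V^{1/2}Z,\qquad qn\,R(x_n)\Rightarrow\tfrac12Z^TVZ,$$

*where, given $f$, the vector $Z$ is standard normal in $\mathbb R^I$.*

*(iii) Almost surely,*

$$\limsup_{n\to\infty}\frac{qn\,R(x_n)}{\log\log n}=\lambda_{\max}(V).$$

*Consequently, d-KG attains equality in (3.1) for every $E\in\sigma(f)$.*

## 4 Example

Suppose $x^*$ is interior, $\Lambda=\sigma^2\mathrm{Id}$, and $H$ has eigenvalues $h_1\le\dots\le h_d$. Theorem 1 gives the following constants.

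| Model | Mean of the limit of $N\cdot$regret, given $f$ | Constant in (iii) |
|---|---|---|
| Full | $\frac{\sigma^2}{2}\sum_i h_i^{-1}$ | $\sigma^2h_1^{-1}$ |
| Directional | $\frac{\sigma^2}{2}\big(\sum_i h_i^{-1/2}\big)^2$ | $\sigma^2h_1^{-1/2}\sum_ih_i^{-1/2}$ |

The kernel and the batch size do not appear. Keeping one direction costs a factor between $1$ and $d$, which equals $d$ only when all the eigenvalues agree. For $d=10$ and eigenvalues $(1,100,\dots,100)$, the factor is $3.61/1.09\approx3.3$.

## 5 Discussion

With full gradients, d-KG has limit covariance $H^{-1}\Lambda H^{-1}$. It therefore matches averaged stochastic gradient descent run in the correct basin, without being told that basin or a step size. A batch of size $q$ gives a full $q$-fold asymptotic speedup.

The results are asymptotic, and we do not bound the time at which they take effect. We make no claim about the untruncated expectation of $R(x_n)$, which rare sample paths can dominate. The finite and noise-free cases of [2] lie outside our assumptions. Estimated hyperparameters are a natural next case.

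---

# Supplementary Material

## A The Posterior and Its Minimizer: Additional Details

Write $\|h\|$ for the $C^{2,\alpha}$ norm and $|w|_G^2=w^TGw$. We use the seminorm

$$\langle h\rangle=\sup_{\mathbb A}|\nabla h|+\sup_{\mathbb A}\|\nabla^2h\|_{\rm op}.$$

In the full model, $\|\cdot\|_\bullet$ and $\|\cdot\|_\circ$ both denote the Frobenius norm. In the directional model they denote the operator and nuclear norms, respectively. In each case they are dual, and $c_x(P)=\|\Lambda(x)^{1/2}P^{1/2}\|_\circ^2$. In pathwise estimates, $C$ is a finite constant that may depend on the sample path but not on the iteration.

**Gaussian estimates.** Given $\mathcal F_k$, the update $\zeta_k=\mu_{k+1}-\mu_k$ is a centered GP with covariance $K_k-K_{k+1}$, which is $\mathcal F_k$-measurable. Fernique's theorem gives $\mathbb E\|f\|^2<\infty$. Hence, almost surely,

$$\sup_k\|\mu_k\|^2\le\sup_k\mathbb E_k\|f\|^2<\infty.\tag{A.1}$$

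There is a universal $\kappa$ such that every centered Gaussian element $\xi$ of $C^2(\mathbb A)$ and every continuous seminorm $p$ satisfy [16, §3.1]

$$\mathbb E\exp\big\{p(\xi)^2/(\kappa\,\mathbb Ep(\xi)^2)\big\}\le2.\tag{A.2}$$

Set $\mu_\infty:=f$. Doob's inequality for the martingale $(\mu_k)$, closed by $f$, then gives

$$\mathbb P_n\Big(\sup_{n\le k\le\infty}p(\mu_k-\mu_n)>t\sqrt{\mathbb E_np(f-\mu_n)^2}\Big)\le2e^{-t^2/\kappa}.\tag{A.3}$$

Here $p$ may depend on $\mathcal F_n$.

**Interpolation.** With $\beta=\alpha/(2+\alpha+d/2)$,

$$\langle h\rangle\le C\|h\|_{L^2}^{\beta}\|h\|^{1-\beta}.\tag{A.4}$$

To see this, compare $h$ with its quadratic Taylor polynomial on a cube of side $r$ in $\mathbb A$. Equivalence of norms on quadratics gives $\langle h\rangle\le C(r^{-2-d/2}\|h\|_{L^2}+r^\alpha\|h\|)$. Now optimize over $r$.

**The acquisition value.** If the action $a$ produces the centered update $\zeta$, then

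$$\text{d-KG}_n(a)=\mathbb E_nJ_n(\zeta),\qquad J_n(\zeta):=(\mu_n+\zeta)(x_n)-\min(\mu_n+\zeta).\tag{A.5}$$

Moreover, $0\le J_n(\zeta)\le\zeta(x_n)-\min\zeta\le\operatorname{diam}(\mathbb A)\langle\zeta\rangle$.

**Regular minima.** Let $a$ minimize $h$, with free set $I$. For $x\in\mathbb A$, write $x-a=u+v$, with $u$ supported on $I$ and $v$ on its complement. For $L\ge1$, call $h$ *$L$-regular* if:

- $\|h\|\le L$;
- the free coordinates of $a$ are at least $1/L$ from their endpoints;
- $h(x)-h(a)\ge(|u|^2+|v|)/L$ for all $x\in\mathbb A$.

The first lemma is a standard genericity argument.

**Lemma 1.** *Almost surely, $f$ is $L$-regular for some $L$.*

*Proof.* A continuous GP on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique minimizer [17, Lemma 2.6]. By (A2), this applies to $f$.

Fix a closed face $F$ of $\mathbb A$, possibly $\mathbb A$ itself, with varying coordinates $I'\ne\emptyset$. By (A2), there are $h_i\in\mathcal H\subset C^2$, $i\in I'$, such that the square matrix $B(x)$ with columns $\nabla_{I'}h_i(x)$ is invertible everywhere. Put $f_t=f+\sum t_ih_i$ and $\Phi=-B^{-1}\nabla_{I'}f$. Then $\nabla_{I'}f_t(x)=0$ exactly when $\Phi(x)=t$, and at such a point $\nabla_{I'}^2f_t=-B\,D\Phi$.

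The map $\Phi$ is $C^1$ on $F$. Its critical values form a null set by Sard's theorem, and the image of the relative boundary of $F$ is also null. So, for almost every $t$, all zeros of $\nabla_{I'}f_t$ in $F$ are nondegenerate and lie in its relative interior. By Fubini's theorem, this holds almost surely for some fixed $t$. The laws of $f_t$ and $f$ are equivalent by the Cameron–Martin theorem, so it holds almost surely for $f$.

Apply this to the faces through $x^*$ with $I'=I$ and $I'=I\cup\{i\}$. We find that $H\succ0$, and that the inward derivative at $x^*$ in each coordinate $i\notin I$ is positive. Taylor's theorem gives the growth condition near $x^*$. Uniqueness and compactness extend it to $\mathbb A$. ∎

The second lemma describes how a regular minimum responds to a perturbation.

**Lemma 2.** *For each $L$ there are $\epsilon_0>0$ and $L'$ with the following property. Let $h$ be $L$-regular, with minimizer $a$ and free set $I$, and let $\langle e\rangle\le\epsilon_0$. Put $w=\nabla_Ie(a)$ and $G=(\nabla_I^2h(a))^{-1}$. Then $h+e$ has a unique minimizer $a'$. It has free set $I$, agrees with $a$ outside $I$, and satisfies $|a'-a|\le2L|w|$. Moreover,*

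$$\Big|(h+e)(a)-\min(h+e)-\tfrac12|w|_G^2\Big|\le L'\langle e\rangle^\alpha|w|_G^2.\tag{A.6}$$

*If also $\|h+e\|\le L$, then $h+e$ is $L'$-regular.*

*Proof.* We have $|e(x)-e(a)-w^Tu|\le\langle e\rangle(|u|^2+|v|)$. So, for $\epsilon_0\le1/(2L)$,

$$(h+e)(x)-(h+e)(a)\ge(|u|^2+|v|)/(2L)-|w||u|.\tag{A.7}$$

At $a$, the inward derivatives of $h$ outside $I$ are at least $1/L$, and $\nabla_I^2h\succeq(2/L)\mathrm{Id}$. Choose $r\le1/(2L)$ and $\epsilon_0$ so small that $h+e$ satisfies these bounds, halved, within distance $r$ of $a$. Since $|w|\le\epsilon_0$, we can decrease $\epsilon_0$ so that the right side of (A.7) exceeds $r^2/(4L)$ whenever $|x-a|\ge r$.

Every minimizer therefore lies within distance $r$ of $a$. It has $v=0$ by the bound on inward derivatives, and is unique by strong convexity in $u$. Also $|u|\le2L|w|$, by (A.7). The same bounds give the growth condition around $a'$.

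Finally, on $|u|\le2L|w|$,

$$(h+e)(a+u)-(h+e)(a)=w^Tu+\tfrac12u^TG^{-1}u+O\big(|w|^2(\langle e\rangle+|w|^\alpha)\big).$$

The quadratic is minimized at $u=-Gw$, which lies in this ball. Since $|w|\le\langle e\rangle$, we obtain (A.6). ∎

## B Proof of Proposition 1 and Proposition 2

*Proof of Proposition 1.* List the scalar observations as $\mathcal L_sf$ plus independent noise of variance $\omega_s$, where the $\mathcal L_s$ are linear functionals. For $h\in\mathcal H$, put $\|h\|_n^2=\|h\|_{\mathcal H}^2+\sum_s(\mathcal L_sh)^2/\omega_s$.

Consider the functional $\mathcal Lh=p^T\nabla h(x')$. Its posterior variance is

$$\min_w\Big\{\big\|\mathcal L-\textstyle\sum_sw_s\mathcal L_s\big\|_{\mathcal H^*}^2+\sum_sw_s^2\omega_s\Big\}.$$

Apply Cauchy–Schwarz to $\mathcal Lh=(\mathcal L-\sum w_s\mathcal L_s)h+\sum w_s\mathcal L_sh$. This gives

$$(p^T\nabla h(x'))^2\le p^T\Gamma_n(x')p\ \|h\|_n^2 .$$

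In particular, $\Gamma_n(x')\succ0$ by (A2). Now take $h_1,\dots,h_d\in\mathcal H$, and let $Dh$ have columns $\nabla h_i$. Pair $h_i$ with the $i$th column of $P^{1/2}$ and use Cauchy–Schwarz again:

$$\operatorname{tr}(P\Gamma_n(x'))\ge\frac{\big(\operatorname{tr}[P^{1/2}Dh(x')]\big)^2}{\sum_i\|h_i\|_n^2}.\tag{B.1}$$

By duality, there is a matrix $B$, with columns $b_i$, such that $\|\Lambda(x)^{-1/2}B\|_\bullet=1$ and $\operatorname{tr}(P^{1/2}B)=\sqrt{c_x(P)}$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and zero on $[0,\infty)$, with $|\psi'|\le1$. The cutoff $\chi(z)=\psi(\epsilon\log(|z-x|/\epsilon))$ equals one near $x$, vanishes for $|z-x|\ge\epsilon$, and satisfies $|z-x||\nabla\chi(z)|\le\epsilon$. Use (A2) to approximate $\chi(z)\,b_i^T(z-x)$ by $h_i\in\mathcal H$. Then, uniformly in $z$,

$$h_i(z)=O(\epsilon),\qquad Dh(z)=\chi(z)B+O(\epsilon).$$

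A function value contributes $O(\epsilon^2)$ to the denominator of (B.1). The derivatives returned by an evaluation at $z$ contribute at most $\|\Lambda(z)^{-1/2}Dh(z)\|_\bullet^2$. By continuity of $\Lambda(\cdot)$, the denominator is at most

$$\sum_i\|h_i\|_{\mathcal H}^2+qn\big(\pi_n+\delta(\epsilon)\big)+o(n),$$

where $\delta(\epsilon)\to0$ as $\epsilon\to0$. For large $n$, the numerator at $x'=x_n'$ is $c_x(P)+O(\epsilon)$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

Proposition 1 is deterministic, so it applies along each sample path of an adaptive policy.

*Proof of Proposition 2.* At iterations $1,4,9,\dots$, add a noisy function value that the policy does not use. Place these extra evaluations so that each point of a countable dense set is visited infinitely often. Let $\mathcal F_n'$ be the enlarged history, including any randomization, and let $\Gamma_n'$ be its gradient covariance. Then $f$ is $\mathcal F_\infty'$-measurable. We prove the claims for all $\mathcal F_n'$-measurable recommendations.

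We may assume $\hat x_n\to x^*$ almost surely. Indeed, $\bar x_n=\mathbb E[x^*\mid\mathcal F_n']\to x^*$ almost surely. Choose constants $r_n\to0$ with $nr_n^2\to\infty$ and $\mathbb P(|\bar x_n-x^*|>r_n)\to0$. Replace $\hat x_n$ by $\bar x_n$ whenever they are more than $2r_n$ apart. By Lemma 1, outside an event of vanishing probability, a replaced recommendation had $qnR(\hat x_n)\ge b$. So the replacement does not increase the lower limit in (3.1).

Let $G$ be $1_EH^{-1}$, padded with zeros to size $d\times d$, and fix $\eta\in(0,1)$. Choose a function $G'$ of $f$, taking countably many values, with $(1-\eta)G\preceq G'\preceq G$. Let $G_n$ be the value of $G'$ whose probability given $\mathcal F_n'$ exceeds $1/2$, or zero if there is none. By Lévy's zero–one law, $G_n=G'$ eventually.

As $x=x^*+u+v\to x^*$ in $\mathbb A$, Lemma 1 and Taylor's theorem give

$$R(x)\ge(\tfrac12-o(1))|u|_H^2+|v|/C,\qquad\nabla_If(x)=Hu+o(|u|)+O(|v|).$$

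Hence, almost surely for all large $n$,

$$1_ER(\hat x_n)\ge\tfrac{1-\eta}2|\nabla f(\hat x_n)|_{G_n}^2.\tag{B.2}$$

Given $\mathcal F_n'$, the vector $\nabla f(\hat x_n)$ is Gaussian. By Anderson's inequality, centering it makes the right side of (B.2) stochastically smaller. After centering and multiplying by $qn$, that side has the law of $\tau_n\sum_iw_iZ_i^2$. Here the $Z_i$ are standard normal, the $w_i\ge0$ sum to one, and

$$\tau_n=\tfrac{1-\eta}2\,qn\operatorname{tr}\big(G_n\Gamma_n'(\hat x_n)\big).$$

By concavity of $\min\{\cdot,b\}$, its truncated mean is at least $\Psi_b(\tau_n)$, where $\Psi_b(\tau)=\mathbb E\min\{\tau Z_1^2,b\}$. Proposition 1 gives $\liminf\tau_n\ge\frac12(1-\eta)^2c\,1_E$. By Fatou's lemma,

$$\liminf_n\mathbb E\big[1_E\min\{qnR(\hat x_n),b\}\big]\ge\mathbb E\,\Psi_b\big(\tfrac12(1-\eta)^2c\,1_E\big).$$

Let $b\to\infty$ and $\eta\to0$ to obtain (3.1).

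For a derivative-free policy, take $E=\{I\ne\emptyset\}$. Proposition 1 with $\pi=0$ gives $\tau_n\to\infty$ on $E$. The lower limit is then $b\,\mathbb P(E)$ for every $b$, which proves the second claim. ∎

## C Proof of Theorem 1

We first show that d-KG learns the shape of $f$ everywhere. A slow rate is enough.

**Lemma 3.** *Let $s_n^2=\mathbb E_n\langle f-\mu_n\rangle^2$. Almost surely, $s_n=O((\log n)^{-\beta/4})$ and $\langle f-\mu_n\rangle\to0$. Moreover, $f$ is $\mathcal F_\infty$-measurable.*

*Proof.* We have $\mathbb E_k\min\mu_{k+1}=\min\mu_k-g_k$ and $\mathbb E\min\mu_k\ge\mathbb E\min f$. Hence $\sum_kg_k<\infty$ almost surely. For each $n$, there is therefore a $k\le n$ with $g_k\le C/n$.

Fix $x$, and let $v$ be the posterior variance of $X=f(x)-f(x_k)$ at time $k$. One of $f(x)$ and $f(x_k)$ has posterior covariance with $X$ at least $v/2$ in absolute value. Under a batch containing the corresponding point, $\zeta(x_k)-\zeta(x)$ has standard deviation $\tau\in[v/C,C]$. Put $\Delta=\mu_k(x)-\mu_k(x_k)\le C$. By (A.5), with $Z$ standard normal,

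$$2g_k\ge\mathbb E(\tau Z-\Delta)_+\ge\tau\,\mathbb P(Z\ge1+\Delta/\tau)\ge e^{-C/v^2}.$$

Thus $v\le C(\log n)^{-1/2}$, uniformly in $x$. Posterior variances decrease with time, so

$$\sup_{x,x'}\operatorname{Var}_n\big(f(x)-f(x')\big)\le C(\log n)^{-1/2}.$$

Apply (A.4) to $f-\mu_n$ minus its value at a fixed point $z_0$. Hölder's inequality and (A.1) give the bound on $s_n$.

Next apply (A.3) with $n=2^j$ and $t=\log j$. The Borel–Cantelli lemma gives $\langle f-\mu_k\rangle\to0$. Hence $f-f(z_0)$ is $\mathcal F_\infty$-measurable. So is $f(z_0)$: by the martingale strong law, it is the limit of the averages of $y(z)-(f(z)-f(z_0))$ over the evaluated points. ∎

Let $I_n$ be the free set of $x_n$, and put $H_n=\nabla_{I_n}^2\mu_n(x_n)$. By Lemmas 1–3 and (A.1), almost surely there is an $L$ such that, for all large $n$, the function $\mu_n$ is $L$-regular, $I_n=I$, and $x_n$ agrees with $x^*$ outside $I$. Also $x_n\to x^*$ and $H_n\to H$. This proves the first assertion of the theorem.

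From now on, pathwise statements are made on $\{I\ne\emptyset\}$. Applying (A.6) with $h=\mu_n$ and $e=f-\mu_n$ gives

$$R(x_n)=(\tfrac12+o(1))\,|\nabla_If(x_n)|_{H^{-1}}^2.\tag{C.1}$$

We track the two quantities

$$t_n=\operatorname{tr}(H^{-1}\Sigma_n),\qquad t_n^*=\operatorname{tr}\big(H^{-1}\Gamma_n(x^*)_{II}\big).$$

Here $\Gamma_n(x^*)$ is the function $\Gamma_n$ evaluated at $x^*$, so $t_n^*$ is nonincreasing. The next lemma bounds the value of one iteration from below.

**Lemma 4.** *Almost surely, $g_n\ge(1-o(1))\,q\,t_n^2/(2c)$.*

*Proof.* Fix the realized posterior at a large time $n$, and place all $q$ points at $x_n$. Let $\zeta$ be the resulting update, and put $X=|\nabla_{I_n}\zeta(x_n)|_{H_n^{-1}}^2$.

Jensen's inequality gives $\mathbb E_n\langle\zeta\rangle^2\le s_n^2$, so $\mathbb P_n(\langle\zeta\rangle>\sqrt{s_n})\le s_n$. As a nonnegative quadratic form in a centered Gaussian vector, $X$ satisfies $\mathbb E_nX^2\le3(\mathbb E_nX)^2$. By (A.6) and Cauchy–Schwarz,

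$$\mathbb E_nJ_n(\zeta)\ge(\tfrac12-Cs_n^{\alpha/2})(1-\sqrt{3s_n})\,\mathbb E_nX.$$

Let $\Theta$ be the identity on $\mathbb R^I$ in the full model, or a column $\theta\in\mathbb R^I$ in the directional model. The batch reveals an average of $q$ noisy copies of $\Theta^T\nabla_If(x_n)$. The covariance of $\nabla_I\zeta(x_n)$ is therefore at least

$$\Sigma_n\Theta\big\{\Theta^T(\Sigma_n+\Lambda(x_n)_{II}/q)\Theta\big\}^{-1}\Theta^T\Sigma_n .$$

Since $\Sigma_n\to0$, maximizing over $\Theta$ gives

$$g_n\ge(\tfrac12-o(1))\,q\,\|\Lambda^{-1/2}\Sigma_nH^{-1/2}\|_\bullet^2.$$

By duality, $t_n\le\|\Lambda^{1/2}H^{-1/2}\|_\circ\,\|\Lambda^{-1/2}\Sigma_nH^{-1/2}\|_\bullet$. The first factor equals $\sqrt c$. ∎

We now divide time into blocks. Fix $\rho>1$ and put $n_j=\lceil\rho^j\rceil$. Within block $j$, write

$$n=n_j,\qquad m=n_{j+1},\qquad\ell=\log j,\qquad\epsilon=\ell^{-7/\alpha}.$$

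Conditional calculations are made on the $\mathcal F_n$-event $\Omega_j=\{I_n\ne\emptyset,\ H_n\succ0\}$. On $\{I\ne\emptyset\}$, it holds for all large $j$. Define the $\mathcal F_n$-measurable linear map $Th=H_n^{-1/2}\nabla_{I_n}h(x_n)$. For $k\ge n$, set

$$M_k=T\mu_k,\qquad u_k=\mathbb E_k|T(f-\mu_k)|^2=\operatorname{tr}\big(H_n^{-1}\Gamma_k(x_n)_{I_nI_n}\big).$$

Then $M_n=0$, $u_n>0$, and $\mathbb E_k|T\zeta_k|^2=u_k-u_{k+1}$. Finally, define the symmetric convex set

$$\mathcal S=\{e:\ \langle e\rangle\le\epsilon,\ |Te|\le\ell\sqrt{u_n}\}.$$

The following lemma lets us freeze the recommendation at the start of a block.

**Lemma 5.** *Almost surely, for large $j$ and all $n\le k\le\infty$, we have $\mu_k-\mu_n\in\mathcal S$ and $|x_k-x_n|\le C\ell\sqrt{u_n}$, where $x_\infty=x^*$. Uniformly over finite $k\ge n$,*

$$t_k=u_k+o(u_n),\qquad t_k^*=u_k+o(u_n).$$

*Proof.* By Lemma 3, $\sup_{k\ge n}s_k=O(j^{-\beta/4})$, so $\ell s_n\le\epsilon$ eventually. Apply (A.3) with $t=\ell$ to the two seminorms defining $\mathcal S$. The failure probabilities are summable in $j$, which proves the first claim. The second follows from Lemma 2.

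For all $x,x'$, the posterior covariance of $\nabla f(x)-\nabla f(x')$ at time $k$ has trace at most $s_k^2|x-x'|^2$. Also $\|\Gamma_k(x_n)_{II}\|_{\rm op}\le Cu_n$. Hence, whenever $|x-x_n|\le C\ell\sqrt{u_n}$,

$$\|\Gamma_k(x)_{II}-\Gamma_k(x_n)_{II}\|_{\rm op}\le C(\ell s_k+\ell^2s_k^2)u_n=o(u_n).$$

Take $x=x_k$ and $x=x^*$, and use $H_n\to H$. ∎

Lemma 4 shows that d-KG collects a certain value at each iteration. That value could come from exploring distant regions. The key lemma shows that value collected throughout a block forces a matching reduction of gradient variance at the recommendation.

**Lemma 6.** *Almost surely, as $j\to\infty$,*

$$(1-o(1))(m-n)\min_{n\le k<m}g_k\le\tfrac12(u_n-u_m)+o(u_n).$$

*Proof.* Put

$$\tilde g_k=\mathbb E_k\big[J_k(\zeta_k)1\{\zeta_k\in2\mathcal S\}\big],\qquad\delta_k=\tfrac12(u_k-u_{k+1}).$$

We first bound $\sum\tilde g_k$, and then compare $\tilde g_k$ with $g_k$.

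Fix an integer $L$, and work on the $\mathcal F_n$-event that $\Omega_j$ holds and $\mu_n$ is $L$-regular. Define

$$D_k=\mu_k(x_n)-\min\mu_k-\tfrac12|M_k|^2,\qquad\lambda=\ell^3/u_n,\qquad\phi_k=1-\lambda D_k .$$

Then $\phi_n=1$. If $\mu_k-\mu_n\in3\mathcal S$, then (A.6) gives $|D_k|\le9L'(3\epsilon)^\alpha\ell^2u_n$. So, for all $j$ beyond a threshold depending only on $L$,

$$\mu_k-\mu_n\in3\mathcal S\quad\Longrightarrow\quad|\phi_k-1|\le1/\ell.\tag{C.2}$$

Direct expansion gives

$$D_{k+1}-D_k=J_k(\zeta_k)-\tfrac12|T\zeta_k|^2+\big\{\zeta_k(x_n)-\zeta_k(x_k)-M_k^TT\zeta_k\big\}.$$

The term in braces is linear in $\zeta_k$. By symmetry, its product with $1\{\zeta_k\in2\mathcal S\}$ has conditional mean zero.

Let $\iota_k$ be the indicator that $\mu_i-\mu_n\in\mathcal S$ for all $n\le i\le k$. Suppose $\iota_k=1$. Then $\iota_{k+1}=1$ implies $\zeta_k\in2\mathcal S$, and $\zeta_k\in2\mathcal S$ implies $\phi_{k+1}>0$ by (C.2). Therefore

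$$\mathbb E_k[\phi_{k+1}\iota_{k+1}]\le\mathbb E_k\big[\phi_{k+1}1\{\zeta_k\in2\mathcal S\}\big]\le\phi_k-\lambda(\tilde g_k-\delta_k)\le\phi_ke^{-\lambda a_k},$$

where

$$a_k=\frac{\tilde g_k}{1+1/\ell}-\frac{\delta_k}{1-1/\ell}.$$

The last inequality uses $1-x\le e^{-x}$ and (C.2).

Thus $\phi_k\iota_k\exp(\lambda\sum_{i=n}^{k-1}a_i)$ is a nonnegative supermartingale starting at one. By Markov's inequality,

$$\mathbb P_n\Big(\iota_m=1,\ \sum_{k=n}^{m-1}a_k\ge u_n/\ell\Big)\le2e^{-\ell^2}.$$

This is summable in $j$. Apply Borel–Cantelli for each integer $L$, and recall from Lemma 5 that $\iota_m=1$ eventually. Almost surely,

$$\sum_{k=n}^{m-1}\tilde g_k\le\tfrac12(u_n-u_m)+o(u_n).\tag{C.3}$$

Call $k\in[n,m)$ *ordinary* if $\mathbb E_k\|\zeta_k\|_{L^2}^2\le n^{-1/2}$ and $u_k-u_{k+1}\le n^{-1/2}u_n$. Telescoping gives

$$\sum_k\mathbb E_k\|\zeta_k\|_{L^2}^2\le\int_{\mathbb A}K(x,x)\,dx,\qquad\sum_{k\ge n}(u_k-u_{k+1})\le u_n.$$

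So all but $O(\sqrt n)$ iterations in the block are ordinary.

At an ordinary iteration, (A.4), (A.1) and Hölder's inequality give $\mathbb E_k\langle\zeta_k\rangle^2\le Cn^{-\beta/2}$. By (A.2), for large $j$,

$$\mathbb P_k(\zeta_k\notin2\mathcal S)\le2e^{-\epsilon^2n^{\beta/2}/C}+2e^{-\ell^2\sqrt n/\kappa}\le n^{-6}.$$

Since $J_k(\zeta_k)\le C\langle\zeta_k\rangle$, Cauchy–Schwarz gives $\tilde g_k\ge g_k-Cn^{-3}$. At the other iterations, use $\tilde g_k\ge0$.

Substitute these bounds into (C.3). The accumulated error is $O(n^{-2})$. This is $o(u_n)$, because $\liminf qnu_n\ge c$ by Proposition 1. ∎

*Proof of Theorem 1(i).* Put $y_j=qn\,t_n^*/c$ and $r_j=t_m^*/t_n^*\in(0,1]$. By Lemma 5, $u_n\sim t_n^*$, and $t_k\ge t_m^*-o(t_n^*)$ throughout the block. Lemmas 4 and 6 therefore give

$$(1-o(1))(\rho-1)\,y_j\,(r_j-o(1))_+^2\le1-r_j+o(1).\tag{C.4}$$

The inequality $(\rho-1)\rho^2r^2>1-r$ holds at $r=1/\rho$, and hence at some $r_0\in(0,1/\rho)$. For large $j$, (C.4) shows that $y_j\ge\rho^2$ forces $r_j<r_0$.

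Now $y_{j+1}=(\rho+o(1))r_jy_j$. So the sequence contracts geometrically while above $\rho^2$, and never grows by more than a factor $\rho+o(1)$. Hence $\limsup y_j\le\rho^3$. By monotonicity, $\limsup_kqk\,t_k^*\le\rho^4c$.

Let $\rho\downarrow1$ through the rationals. Together with Proposition 1, this gives $qk\,t_k^*\to c$. Lemma 5 then gives

$$qk\,t_k\to c\qquad\text{almost surely}.\tag{C.5}$$

If the fraction of evaluations in some neighborhood of $x^*$ had a subsequential limit below one, Proposition 1 would contradict (C.5).

By (C.5), the positive semidefinite matrices $qk\,H^{-1/2}\Sigma_kH^{-1/2}$ are bounded. Let $V'$ be a limit point. Apply Proposition 1 with $P=H^{-1/2}AH^{-1/2}$, padded with zeros, where $A\succ0$. This gives

$$\operatorname{tr}(AV')\ge\begin{cases}\operatorname{tr}(AQ)&\text{(full model)},\\ \big(\operatorname{tr}[(Q^{1/2}AQ^{1/2})^{1/2}]\big)^2&\text{(directional model)}.\end{cases}$$

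Equality holds at $A=\mathrm{Id}$, by (C.5), so the two sides have the same gradient in $A$ there. The gradient of the right side is $Q$ in the full model and $\operatorname{tr}(Q^{1/2})Q^{1/2}$ in the directional model. Thus $V'=V$. ∎

*Proof of Theorem 1(ii).* Here $n$ is again a general iteration. Since $\nabla_{I_n}\mu_n(x_n)=0$, the vector

$$\big(\Gamma_n(x_n)_{I_nI_n}\big)^{-1/2}\nabla_{I_n}f(x_n)$$

is standard normal given $\mathcal F_n$. Fill its remaining coordinates with auxiliary independent normals. This gives a standard normal $Z_n\in\mathbb R^d$ independent of $\mathcal F_n$.

If $W$ is a bounded function of $f$, then $\mathbb E_nW\to W$ in $L^1$ by Lemma 3. Hence $\mathbb E[W\psi(Z_n)]\to\mathbb EW\,\mathbb E\psi(Z_1)$ for every bounded measurable $\psi$. So $Z_n$ is asymptotically independent of $f$.

For large $n$, we have $\nabla_If(x_n)=(H+o(1))(x_n-x^*)_I$. Part (i), (C.1) and Slutsky's theorem give both limits in (ii).

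It follows that the expectation on the left of (3.1) converges to $\mathbb E[1_E\min\{\frac12Z^TVZ,b\}]$. As $b\to\infty$, this increases to $\frac12\mathbb E[1_Ec]$, so equality holds in (3.1). ∎

*Proof of Theorem 1(iii).* Return to the block notation. Given $\mathcal F_n$, the vector $M_\infty=Tf$ is centered Gaussian. Let $\gamma_j$ be the largest eigenvalue of its covariance. By (i) and Lemma 5,

$$qn\gamma_j\to\lambda_{\max}(V),\qquad qnu_n\to c,\qquad u_m/u_n\to1/\rho.$$

For $n\le k\le m$, we have $\nabla_If(x_k)=\nabla_I(f-\mu_k)(x_k)$. By Lemma 5, moving the argument from $x_k$ to $x_n$ changes the right side by at most $C\epsilon\ell\sqrt{u_n}=o(\sqrt{u_n})$. So (C.1) gives, uniformly in the block,

$$\sqrt{2R(x_k)}=(1+o(1))\,|M_\infty-M_k|+o(\sqrt{u_n}).\tag{C.6}$$

Also $\log\log k\sim\ell$. Fix $\eta\in(0,1/2)$.

*Upper bound.* The chi-squared tail bound and Borel–Cantelli give $|M_\infty|^2\le(2+\eta)\gamma_j\ell$ eventually.

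Each coordinate of $M_k$ is a martingale with conditionally Gaussian increments. Its predictable variation up to time $m$ is at most $u_n-u_m$. The exponential supermartingale inequality gives

$$\mathbb P_n\Big(\max_{n\le k\le m}|M_k|^2>4d(\rho-1)u_n\ell,\ \ u_n-u_m\le(\rho-1)u_n\Big)\le2d\,j^{-2}.$$

The second condition holds eventually, because $1-1/\rho<\rho-1$. By Borel–Cantelli and (C.6),

$$\limsup_k\frac{qkR(x_k)}{\log\log k}\le\frac\rho2\Big(\sqrt{(2+\eta)\lambda_{\max}(V)}+\sqrt{4d(\rho-1)c}\Big)^2.$$

Let $\rho\downarrow1$ and $\eta\downarrow0$.

*Lower bound.* Now take $\rho>4d/\eta^2$. Let $w$ be an $\mathcal F_n$-measurable unit eigenvector for $\gamma_j$, and put

$$X_j=w^TM_\infty/\sqrt{\gamma_j},\qquad X_j'=w^TM_m/\sqrt{\gamma_j}.$$

Given $\mathcal F_n$, the variable $X_j$ is standard normal. Given $\mathcal F_m$, the difference $X_j-X_j'$ is centered Gaussian, with variance $v_j\le u_m/\gamma_j\le d\,u_m/u_n$. Thus $v_j\le\eta^2/4$ eventually, and

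$$\mathbb P_n\big(|X_j-X_j'|>\eta\sqrt{2\ell},\ v_j\le\eta^2/4\big)\le2j^{-4}.\tag{C.7}$$

Consider the $\mathcal F_m$-event

$$A_j=\{X_j'\ge(1-\eta)\sqrt{2\ell}\}\cup\{v_j>\eta^2/4\}\cup\Omega_j^c .$$

By (C.7), $\mathbb P_n(A_j)\ge\mathbb P(\mathcal N(0,1)\ge\sqrt{2\log j})-2j^{-4}$. This is of order $1/(j\sqrt{\log j})$, so its sum diverges. By Lévy's conditional Borel–Cantelli lemma, $A_j$ occurs infinitely often.

On $\{I\ne\emptyset\}$, the last two events in the definition of $A_j$ occur only finitely often. Applying Borel–Cantelli to (C.7), we conclude that $X_j\ge(1-2\eta)\sqrt{2\ell}$ infinitely often. Since $|M_\infty|^2\ge\gamma_jX_j^2$, (C.6) with $k=n$ gives

$$\limsup_k\frac{qkR(x_k)}{\log\log k}\ge(1-2\eta)^2\lambda_{\max}(V).$$

Let $\eta\downarrow0$. ∎
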